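# SIMULATING AN EXACT BLOCK SOLVER WITH A WEAK ONE

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the general packing problem with $M$ constraints and a block solver of ratio $c$. We ask whether this solver can answer $T$ price vectors online, so that all answers are exactly optimal for one packing instance within a factor $R$ of the given one. Repairing each block solution as it arrives gives $R=1+(c-1)T$. We present a deterministic algorithm with $R=O(c\ln T\ln\mu)$, where $\mu=\min\{M,T\}$, which makes only $1+\lceil\log_2\log_2T\rceil$ calls per price vector. A second algorithm has $R=c(1+\varepsilon)$ and makes $O(\mu\ln(T/\varepsilon))$ calls per price vector. For fixed $c>1$ and $T$ at most polynomial in $M$ we prove nearly matching black-box lower bounds. With $O(\ln\ln T)$ calls, the first ratio is optimal up to a factor $O((\ln\ln T)^2)$. A deterministic algorithm with polylogarithmic ratio needs $(1-o(1))\log_2\log_2T$ calls. A ratio below $(3c-1)/2$ needs $\Omega(\mu/\ln\mu)$ calls.

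## 1. Introduction

Let $B$ be a nonempty convex compact set, and let $f:B\to\mathbb R_+^M$ have continuous convex components. With $e$ denoting the all-ones vector, the *packing problem* is

$$(P)\qquad \lambda^*=\min\{\lambda \mid f(x)\le\lambda e,\ x\in B\}.$$

For a price vector $p\in\mathbb R_+^M$, the *block problem* is $\Lambda(p)=\min_{x\in B}p\cdot f(x)$. The function $\Lambda$ is homogeneous and superadditive, and $\lambda^*$ is its maximum over the unit simplex $P$. Decomposition methods reach $B$ only through a block solver $ABS(p)$. The solver has ratio $c$ if it returns $\hat x\in B$ with $p\cdot f(\hat x)\le c\Lambda(p)$; any tolerance is included in $c$. We call it *exact* if $c=1$ and *weak* otherwise. The approximate primal and dual problems are

$$(P_{\varepsilon,c})\qquad \text{find } x\in B \text{ with } f(x)\le c(1+\varepsilon)\lambda^*e,$$

$$(D_{\varepsilon,c})\qquad \text{find } p\in P \text{ with } \Lambda(p)\ge(1-\varepsilon)\lambda^*/c.$$

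A weak solver can contradict itself: a later answer may be cheaper at an earlier price than the answer given at that price. An analysis for exact solvers therefore need not apply to it. Jansen and Zhang [11] introduced an additional stopping rule for weak solvers, and Zhang [14] changed the stopping rules again to admit larger tolerances. We ask whether one can leave the algorithms unchanged and repair the solver instead.

A *converter* receives nonzero price vectors $p^1,\dots,p^T$, called *requests*, one at a time. It knows $T$, and a request may depend on earlier answers. For each request it makes at most $n$ calls to $ABS$, at prices of its choice. It then gives an irrevocable answer $(x^i,y^i)$. Here $x^i$ is a convex combination of the block solutions obtained so far, and $y^i\ge f(x^i)$ is the reported load. Put $v_i=p^i\cdot y^i$. The converter has *ratio* $R\ge1$ if

$$v_i\le p^i\cdot y^l\qquad\text{for all } i,l, \tag{1}$$

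$$v_i\le R\,\Lambda(p^i)\qquad\text{for all } i. \tag{2}$$

Such answers are those of an exact solver for an instance within a factor $R$ of $(P)$; see Lemma 1. Throughout, $M,T\ge2$ and $\mu=\min\{M,T\}$. We work with real numbers and count calls to $ABS$.

**Related results:** The coordination complexity of $(P)$ was studied by Grigoriadis and Khachiyan [8]. Algorithms for weak solvers appear in [11, 14], and later in the work of Müller, Radke and Vygen [13] and of Blankenburg [2]. The ellipsoid method has also been adapted to approximate oracles [4, 5, 10]. Each of these results concerns a particular algorithm.

The closest work is the universal transfer theorem of Kerger, Molinaro, Jiang and Basu [12]. They modify inexact first-order information online so that it becomes exact for a nearby convex function. Their error bound grows linearly with the number of queries. Their errors are additive, so their results and ours do not imply each other. The corresponding bound in our setting is $R=1+(c-1)T$; see Section 2. Conditions like (1), imposed on algorithms without memory, occur in black-box mechanism design, where lower bounds are proved with hidden random sets [6, 7].

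**Our contribution:** We show that the linear growth can be avoided with very few additional calls. With $n$ calls per request, algorithm $\mathcal A$ has ratio $O(c\,T^{2^{1-n}}\ln T\ln\mu)$. Thus two calls give $O(c\sqrt T\ln^2T)$, and $1+\lceil\log_2\log_2T\rceil$ calls give $O(c\ln T\ln\mu)$. The algorithm is deterministic and need not know $c$. Algorithm $\mathcal A'$ has ratio $c(1+\varepsilon)$ with $O(\mu\ln(T/\varepsilon))$ calls per request.

For $c>1$ and sufficiently large $\mu$ we prove three lower bounds.

- If $n\le\mu^{1/10}$, then every converter, even a randomized one, has
$$R\ge1+\Omega\Big((c-1)\Big(1+\frac{\ln\mu}{n}\Big)\frac{\ln\mu}{\ln(n\ln\mu)}\Big).$$
- Every converter with $R<(3c-1)/2$ has $n=\Omega(\mu/\ln\mu)$.
- Every deterministic converter has $R\ge\frac16\min\{c-1,1\}\,\mu^{2^{-n-2}}$.

If $T$ is at most polynomial in $M$, then $\ln\mu=\Theta(\ln T)$. For fixed $c>1$ this gives the optimality statements in the abstract.

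**Applications:** A deterministic algorithm that sees its instance through at most $T$ exact block solutions can be run unchanged on top of a converter. All its guarantees then hold for a nearby instance. For $(P)$ itself, the dedicated algorithms cited above are better. Our lower bounds show that no converter with few calls can replace their individual analyses. As a second interpretation, let the requests be the cost vectors of agents who arrive online. Then (1) says that no agent envies the bundle of an earlier or a later agent.

Section 2 introduces the completion function and the prices derived from it. Section 3 contains the two algorithms, and Section 4 the lower bounds.

## 2. Completion function and price vector

We first justify the definition of a converter.

LEMMA 1 *Suppose that (1) and (2) hold. Then all answers are exact block solutions of the instance*

$$B'=\{(x,y)\mid x\in B,\ y\ge f(x),\ p^i\cdot y\ge v_i\text{ for all } i\},\qquad f'(x,y)=y.$$

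*Its block value satisfies $\Lambda\le\Lambda'\le R\Lambda$. Solutions of $(P_{\varepsilon,1})$ and $(D_{\varepsilon,1})$ for this instance give solutions of $(P_{\varepsilon,R})$ and $(D_{\varepsilon,R})$ for the original one.*

*Proof.* The set $B'$ is convex. By (1) it contains $(x^i,y^i)$, which is optimal for $p^i$ by the definition of $B'$. By (2) it contains $(x,Rf(x))$ for every $x\in B$. Hence $\Lambda\le\Lambda'\le R\Lambda$, and the new packing optimum lies in $[\lambda^*,R\lambda^*]$. The last assertion follows. ∎

Now fix a request $p=p^i$, and assume that the earlier answers satisfy (1). The loads that contradict no earlier answer form the upward closed polyhedron

$$Q=\{z\in\mathbb R_+^M\mid p^l\cdot z\ge v_l\text{ for all } l<i\}.$$

For $y\ge0$, the *completion function* is

$$\psi(y)=\min\{p\cdot z\mid z\in Q,\ z\ge y\}. \tag{3}$$

LEMMA 2 *The function $\psi$ is convex, piecewise linear and nondecreasing. For $y,y'\ge0$ we have $\psi(y+y')\le\psi(y)+p\cdot y'$. Also $\psi(y)\ge p\cdot y$, with equality if $y\in Q$. Moreover,*

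$$\psi(y)=\max\Big\{\sum_{l<i}\alpha_lv_l+\Big(p-\sum_{l<i}\alpha_lp^l\Big)\cdot y\ \Big|\ \alpha\ge0,\ \sum_{l<i}\alpha_lp^l\le p\Big\}. \tag{4}$$

*Proof.* Formula (4) is the linear programming dual of (3), and it implies the first sentence. If $z$ is feasible in (3) for $y$, then $z+y'$ is feasible for $y+y'$. The comparison with $p\cdot y$ is immediate from (3). ∎

Both algorithms finish a request with the following procedure $commit(\hat x)$. It computes a minimizer $z$ in (3) for $y=f(\hat x)$. Among $(\hat x,z)$ and all earlier answers, it outputs a pair whose load is cheapest at $p$.

LEMMA 3 *The procedure $commit(\hat x)$ preserves (1) and gives $v_i\le\psi(f(\hat x))$.*

*Proof.* All candidate loads lie in $Q$, so $p^l\cdot y^i\ge v_l$ for $l<i$. The choice of a cheapest candidate gives $v_i\le p\cdot y^l$ and $v_i\le p\cdot z$. ∎

**Remark:** The obvious converter commits $\hat x=ABS(p)$. If the earlier answers have ratio $R$, then (4) and superadditivity give

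$$\psi(f(\hat x))\le c\Lambda(p)+\max_\alpha\sum_{l<i}\alpha_l\big(v_l-\Lambda(p^l)\big)\le(c+R-1)\Lambda(p).$$

This converter therefore has ratio $1+(c-1)T$.

To do better we call the solver at other prices. Fix a budget $\sigma>0$. If $p_m>0$, Lemma 2 shows that there is a unique $s_m>0$ with $\psi(s_me_m)=\psi(0)+\sigma$, where $e_m$ is the $m$-th unit vector. It is the value of the linear program $\max\{z_m\mid z\in Q,\ p\cdot z\le\psi(0)+\sigma\}$. We define the price vector $q(\sigma)$ by

$$q_m(\sigma)=\begin{cases}1/s_m,&\text{if } p_m>0;\\ 0,&\text{otherwise.}\end{cases} \tag{5}$$

LEMMA 4 *Let $y\ge0$ and $\rho\ge1$.*

*(a) If $q(\sigma)\cdot y\le1$, then $\psi(y)\le\psi(0)+\sigma$.*

*(b) If $\max_m q_m(\sigma)y_m\ge\rho$, then $\psi(y)\ge\psi(0)+\rho\sigma$.*

*Proof.* By Lemma 2, coordinates with $p_m=0$ do not affect $\psi$. After setting them to zero, the vector in (a) is a convex combination of $0$ and the points $s_me_m$. Convexity proves (a). In (b) we have $y\ge\rho s_me_m$ for some $m$. Monotonicity and convexity give

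$$\psi(y)-\psi(0)\ge\rho\big(\psi(s_me_m)-\psi(0)\big)=\rho\sigma.\qquad∎$$

## 3. Conversion algorithm $\mathcal A$

The algorithm uses bisection to find a small budget $\sigma$ for which the block solution at $q(\sigma)$ passes the test in Lemma 4(a). The outcomes of the test need not be monotone in $\sigma$. We set

$$J=2^{n-1},\qquad\rho=T^{1/J}.$$

```
Algorithm A(T, n), on request p:
  x̂ := ABS(p),  a := p·f(x̂),  lo := 0,  hi := J;
  while a > 0 and hi − lo > 1 do {bisection step}
    j := (lo + hi)/2;
    compute q := q(a·ρ^(−j)) from (5);
    x' := ABS(q);
    if q·f(x') ≤ 1 then
      lo := j and x̂ := x';
    else
      hi := j;
    end
  end
  commit(x̂);
```

Each request takes at most $n$ calls and $O(Mn)$ explicit linear programs.

### 3.1 Analysis of algorithm $\mathcal A$

Lemma 4(a) involves a sum and Lemma 4(b) a maximum. For a single request these can differ by a factor $M$. We avoid this loss by comparing the whole run with one sparse vector, chosen after the run has ended. We obtain it by rounding with exponential clocks, a known technique [3] that is also used for norm estimation [1]. The randomness occurs only in the analysis.

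LEMMA 5 *Let $p,y\in\mathbb R_+^M$, and let at most $T$ vectors $q^i\in\mathbb R_+^M$ satisfy $q^i\cdot y\ge1$. Then there is $w\ge0$ with $\max_m q^i_mw_m\ge1$ for every $i$, and*

$$p\cdot w\le\ln(5T)\,\big(1+2\ln(4\mu)\big)\;p\cdot y.$$

*Proof.* Let $E_1,\dots,E_M$ be independent exponential random variables of rate 1, and put $\tilde w_m=\ln(5T)\,y_m/E_m$. The variable $\min_mE_m/(q^i_my_m)$ is exponential of rate $q^i\cdot y\ge1$. It exceeds $\ln(5T)$ with probability at most $1/(5T)$. So, except with probability at most $1/5$, every $i$ has a coordinate $m(i)$ with $q^i_{m(i)}\tilde w_{m(i)}\ge1$. Let $w$ equal $\tilde w$ on these coordinates and zero elsewhere. Its support has size at most $\mu$.

If $p\cdot y=0$, then $p\cdot w=0$. Otherwise scale $p$ so that $p\cdot y=1$, and put $X_m=p_my_m/E_m$. For $s>0$ we have $\sum_m\Pr[X_m>s]\le1/s$. Hence $\Pr[\max_mX_m>4]\le1/4$. The variable

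$$Z=\sum_m\max\big\{0,\ \min\{X_m,4\}-1/\mu\big\}$$

has expectation at most $\int_{1/\mu}^4ds/s=\ln(4\mu)$. Hence $\Pr[Z>2\ln(4\mu)]\le1/2$.

Since $1/5+1/4+1/2<1$, some outcome avoids all three bad events. For this outcome, the sum of $X_m$ over the support of $w$ is at most $1+Z\le1+2\ln(4\mu)$. ∎

THEOREM 6 *For every $n\ge1$, algorithm $\mathcal A$ is a converter with at most $n$ calls per request and ratio*

$$R=2c\;T^{2^{1-n}}\,\ln(5T)\,\big(1+2\ln(4\mu)\big).$$

*Proof.* Condition (1) follows from Lemma 3. Consider a completed run, and let $a$, $lo$ and $hi$ be the final values for request $i$. Then

$$v_i\le\psi(f(\hat x))\le\psi(0)+a\rho^{-lo}. \tag{6}$$

The second inequality follows from Lemma 2 if $lo=0$, and from Lemma 4(a) otherwise.

If $a>0$, then $hi=lo+1$, and we define

$$q^i=\begin{cases}q(a\rho^{-hi}),&\text{if } hi<J;\\ p^i/a,&\text{if } hi=J.\end{cases}$$

In the first case the test failed at $q^i$. In the second case $a\le c\Lambda(p^i)$. Thus $\Lambda(q^i)\ge1/c$ in both cases.

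Fix a request $k$, and let $x^*$ be an optimal block solution for $p^k$. Apply Lemma 5 to $p^k$, $y=cf(x^*)$ and the vectors $q^i$, and multiply the result by $\rho$. We obtain $w\ge0$ such that

$$\max_mq^i_mw_m\ge\rho\ \text{ for each } q^i,\qquad p^k\cdot w\le\tfrac12R\,\Lambda(p^k). \tag{7}$$

We show by induction that

$$v_i\le(1+i/T)\;p^i\cdot w\qquad\text{for all } i. \tag{8}$$

Put $w'=(1+(i-1)/T)w$. By the induction hypothesis, $w'$ lies in the polyhedron $Q$ of request $i$. Hence $\psi(0)\le\psi(w')=p^i\cdot w'$. There are three cases.

- If $a=0$, then (6) gives $v_i\le p^i\cdot w'$.
- If $a>0$ and $hi<J$, put $\sigma=a\rho^{-hi}$. Since $w'\ge w$, (6), (7) and Lemma 4(b) give $v_i\le\psi(0)+\rho\sigma\le\psi(w')=p^i\cdot w'$.
- If $a>0$ and $hi=J$, then (7) gives $p^i\cdot w\ge\rho a$. Since $\rho^J=T$, (6) gives $v_i\le\psi(0)+\rho a/T\le p^i\cdot w'+p^i\cdot w/T$.

This proves (8). Taking $i=k$ and using (7), we obtain $v_k\le R\Lambda(p^k)$. ∎

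COROLLARY 7 *With $n=1+\lceil\log_2\log_2T\rceil$ calls per request, algorithm $\mathcal A$ has ratio $O(c\ln T\ln\mu)$.*

*Proof.* For this $n$ we have $\rho\le2$. ∎

### 3.2 Better ratio

With more calls the ratio of the solver can be almost preserved. Algorithm $\mathcal A'$ applies the classical center of gravity method to (4). Running a cutting plane method with an approximate oracle follows the idea of [4, 5, 10]. We use Grünbaum's theorem [9]: a halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume.

THEOREM 8 *For every $\varepsilon\in(0,1]$ there is a deterministic converter $\mathcal A'$ with ratio $c(1+\varepsilon)$ and $O(\mu\ln(T/\varepsilon))$ calls per request.*

*Proof.* Put $\eta=\varepsilon/(2T)$ and $R_i=c(1-\eta)^{-i}$, so that $R_T\le c(1+\varepsilon)$. Assume that the answers before $p=p^i$ have ratio $R_{i-1}$. By Lemma 3 it suffices to find $\hat x$ with $\psi(f(\hat x))\le R_i\Lambda(p)$.

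Let $\Omega$ be the polytope of all vectors $u=\sum_{l<i}\alpha_lp^l$ with $\alpha\ge0$ and $u\le p$. Its dimension $d$ is at most $\mu$, and we work in its linear hull. Let $V(u)$ be the maximum of $\sum_l\alpha_lv_l$ over all such representations of $u$. The function $V$ is concave and piecewise linear, and superadditivity gives $0\le V(u)\le R_{i-1}\Lambda(u)$.

Start with $\Omega_1=\Omega$. In step $j$, take the centroid $u^j$ of $\Omega_j$ and compute $\hat x^j=ABS(p-u^j)$. The concave function

$$F_j(u)=V(u)+(p-u)\cdot f(\hat x^j)$$

is nonnegative on $\Omega$, and

$$F_j(u^j)\le R_{i-1}\Lambda(u^j)+c\Lambda(p-u^j)\le R_{i-1}\Lambda(p). \tag{9}$$

Take a supergradient $s^j$ of $F_j$ at $u^j$, and put $\Omega_{j+1}=\{u\in\Omega_j\mid s^j\cdot(u-u^j)>0\}$. Stop when this set is empty or has volume less than $\eta^d\,\mathrm{vol}(\Omega)$. By Grünbaum's theorem this takes $O(1+d\ln\eta^{-1})$ steps.

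Let $F=\min_jF_j$, and let $u^*$ maximize $F$ on $\Omega$. The set $(1-\eta)u^*+\eta\Omega$ has volume $\eta^d\,\mathrm{vol}(\Omega)$, so one of its points $u$ was discarded in some step $j$. As $F$ is concave and nonnegative, (9) gives

$$(1-\eta)F(u^*)\le F(u)\le F_j(u)\le F_j(u^j)\le R_{i-1}\Lambda(p).$$

By the minimax theorem there are convex weights $\beta_j$ with $\max_{u\in\Omega}\sum_j\beta_jF_j(u)=F(u^*)$. By (4), the left side equals $\psi(\sum_j\beta_jf(\hat x^j))$. Since $f$ is convex and $\psi$ is nondecreasing, $\hat x=\sum_j\beta_j\hat x^j$ satisfies $\psi(f(\hat x))\le R_i\Lambda(p)$. ∎

## 4. Lower bounds for converters

In this section $f$ is the identity, $B$ is a polytope, and all requests are $0/1$ vectors. Each solver is a fixed function of the price vector. A construction with fewer than $M$ coordinates or $T$ requests is padded with zero coordinates and repeated requests.

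We must prevent the converter from profiting from old block solutions. For this purpose request $i$ gets $b$ pairs of coordinates of its own. A *key* $\kappa_i\in\{0,1\}^b$ selects one coordinate of each pair. A point *uses* $\kappa_i$ if it has load $H$ on the selected coordinates and zero on their partners, where $H$ is a parameter. For a price vector $q$, let $\kappa_i(q)$ select the cheaper coordinate of each pair, and the first one in case of a tie.

There is a secret key $\kappa_i^*$, and $N_i$ denotes the set of the $b$ coordinates it does not select. A point that uses any other key has load $H$ somewhere in $N_i$. The *level* of $q$ is the largest $i$ with $\kappa_i(q)=\kappa_i^*$, or $0$ if there is none. We write $\mathbf 1_A$ for the incidence vector of a set $A$.

### 4.1 Bound on the ratio

Put $t=c-1>0$, and fix integers $g,L\ge1$ and $k>n$. Take a complete tree of height $L$ in which every inner vertex has $gk$ children, divided into $g$ groups of $k$. We identify a vertex or a group with its set of leaves. Let $U$ be the set of all leaves.

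Consider the family of all single leaves and, for each inner vertex, all nonempty unions of its groups. List it as $A_1,\dots,A_{T_0}$ in order of nondecreasing size. Then $T_0\le2^g(gk)^L$. Put $H=t|U|$ and $b=\lceil\log_2(4nT_0^2)\rceil$.

There are $|U|+2bT_0$ coordinates, namely the leaves and the key pairs. The set $B$ consists of the nonnegative vectors whose load is in $[1,1+H]$ on each leaf and sums to $H$ on each pair.

At price $q$, the solver puts load 1 on each leaf and uses the keys $\kappa_l(q)$. If $q$ has level $i>0$, it adds a *spike* of height $t|A_i|$ at the first cheapest leaf of $A_i$. Without the spike this point is optimal. The spike costs at most $t\,q\cdot\mathbf 1_{A_i}\le t\Lambda(q)$, so the solver has ratio $c$.The secret keys are independent and uniformly distributed. The requests are

$$p^i=\mathbf 1_{A_i}+\sum_{l:\,A_l\subseteq A_i}\mathbf 1_{N_l},\qquad\text{so that }\Lambda(p^i)=|A_i|.$$

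LEMMA 9 *Let $\xi_0=t$ and $\xi_h=t\max\{1,g/(2n)\}+(1-n/k)\xi_{h-1}$. For every converter with $n$ calls per request, with probability at least $3/4$, either (1) fails or $v_i\ge(1+\xi_L)\Lambda(p^i)$ for some $i$.*

*Proof.* Call a run *good* if, for every $i$, all calls made for request $i$ have level at most $i$. Compare the run with one in which the solver ignores the secrets $\kappa_l^*$, $l>i$, during request $i$. The two runs agree up to the first call that violates this condition. In the second run, the calls for request $i$ are independent of those secrets, because $p^1,\dots,p^i$ do not involve them. So the real run is good with probability at least $1-nT_0^22^{-b}\ge3/4$.

Fix a good run that satisfies (1), and write $D(A_i)=v_i-|A_i|$. Let $S_i\subseteq A_i$ be the set of spike positions returned by the calls of level $i$. These calls, as far as they are made by the end of request $i$, all belong to request $i$. We count only them, so $|S_i|\le n$. Every block solution known at the end of request $i$ has either a spike of height $t|A_i|$ in $S_i$ or load $H\ge t|A_i|$ somewhere in $N_i$.

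Let $A_l$, $l\in I$, be pairwise disjoint proper subsets of $A_i$ that belong to the family and avoid $S_i$. The vector $r=p^i-\sum_{l\in I}p^l$ is nonnegative and equals 1 on $S_i\cup N_i$. Hence each known block solution $y$ satisfies

$$r\cdot y\ge|A_i|-\sum_{l\in I}|A_l|+t|A_i|.$$

The same then holds for $y^i$. By (1) we have $v_i\ge\sum_{l\in I}v_l+r\cdot y^i$, and therefore

$$D(A_i)\ge t|A_i|+\sum_{l\in I}D(A_l). \tag{10}$$

We claim that $D(X)\ge\xi_h|X|$ for each vertex $X$ of height $h$. For a leaf, take $I=\emptyset$ in (10).

Let $X$ be an inner vertex with groups of $s$ leaves each, and let $A_i$ be a union of $a$ of its groups. Choose $a'=\min\{a,n\}$ of these groups that together contain $S_i$, and let $A'$ be the union of the others. The chosen groups contain at least $a'k-n\ge a'(k-n)$ children of $X$ that avoid $S_i$. Each such child has $s/k$ leaves. Apply (10) to these children and, if it is nonempty, to $A'$. With $D(\emptyset)=0$, the induction hypothesis gives

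$$D(A_i)\ge tas+D(A')+a's(1-n/k)\xi_{h-1}.$$

We apply this inequality repeatedly, starting from $A_i=X$. The numbers $a$ are $g,\,g-n,\,g-2n,\dots$, and their sum is at least $\max\{g,g^2/(2n)\}$. The numbers $a'$ sum to $g$. Since $|X|=gs$, the claim follows. The root proves the lemma. ∎

THEOREM 10 *There are absolute constants $\gamma>0$ and $\mu_0$ with the following property. Let $c>1$ and $\mu\ge\mu_0$. Suppose that a possibly randomized converter makes at most $n$ calls per request and always satisfies (1) and (2) with probability at least $1/2$.*

*(a) If $n\le\mu^{1/10}$, then*

$$R\ge1+\gamma(c-1)\Big(1+\frac{\ln\mu}{n}\Big)\frac{\ln\mu}{\ln(n\ln\mu)}.$$

*(b) If $n\le\gamma\mu/\ln\mu$, then $R\ge(3c-1)/2$.*

*Proof.* Since $1/2+3/4>1$, Lemma 9 gives $R\ge1+\xi_L$ whenever the construction has at most $\mu$ requests and at most $\mu$ coordinates.

(a) Choose

$$g=\Big\lfloor\tfrac18\log_2\mu\Big\rfloor,\qquad k=2ng,\qquad L=\Big\lfloor\frac{\ln\mu}{8\ln(gk)}\Big\rfloor.$$

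For large $\mu$ we have $1\le L\le g$ and $L=\Omega(\ln\mu/\ln(n\ln\mu))$. Moreover, $T_0\le\mu^{1/4}$ and $b=O(\ln\mu)$, so the construction fits. Since $(1-n/k)^L\ge1-L/(2g)\ge1/2$, we obtain $\xi_L\ge\frac12Lt\max\{1,g/(2n)\}$.

(b) Choose $g=L=1$ and $k=2n$. There are $2n+1$ requests and $O(n\ln(2n))$ coordinates, so the construction fits if $\gamma$ is small enough. Here $\xi_1=3t/2$. ∎

For fixed $c>1$, part (a) shows that $\mu^{o(1)}$ calls per request cannot give a constant ratio. Part (b) shows that Theorem 8 is optimal up to a factor $O(\ln\mu\ln(T/\varepsilon))$ when $\varepsilon<(c-1)/(2c)$.

### 4.2 Bound on the number of calls

Finally we show that the doubly logarithmic number of calls in Corollary 7 is needed by deterministic converters.

THEOREM 11 *Let $c>1$, and let $\mu$ exceed a suitable absolute constant. Every deterministic converter with at most $n$ calls per request has*

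$$R\ge\tfrac16\min\{c-1,1\}\;\mu^{2^{-n-2}}.$$

*Proof.* Put

$$t=\min\{c-1,1\},\qquad H=\mu^{2^{-n-2}},\qquad T_0=\lceil\sqrt\mu\,\rceil,\qquad b=\lceil\log_2(nT_0+1)\rceil.$$

We may assume $tH>6$, since otherwise the bound is trivial. Then $n\le\log_2\log_2\mu$. We use the coordinates $0,1,\dots,T_0$ and the key pairs of $T_0$ requests. For large $\mu$ these are at most $\mu$ coordinates. The instance depends on numbers

$$\delta_i\in\{H^{-2j}\mid j=1,\dots,2^n\},$$

all of which lie in $[1/T_0,\,H^{-2}]$.

*The instance.* Part $i$ of a vector consists of coordinate $i$ and the key pairs of request $i$. A *regular point* $y$ has $y_0=1$. In each part $i$ it uses some key $\kappa_i$ and has $y_i\in[0,1]$, with $y_i\ge\delta_i$ if $\kappa_i=\kappa_i^*$. Let $B$ be the convex hull of the regular points and the *escape point* $He_0$. Note that $\Lambda(q)\ge q_0$.

*The solver.* At a price $q$ of level $i$, the solver builds a regular point. In each part $l>i$ it uses $\kappa_l(q)$ and sets $y_l=0$, which is optimal. Each part $l<i$ is chosen optimally, by a fixed rule that depends only on that part. If $i>0$, part $i$ is chosen by the first applicable rule below.

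1. If $Hq_i\delta_i\le q_0$, use $\kappa_i^*$ and set $y_i=\min\{1,tq_0/q_i\}$, with $y_i=1$ if $q_i=0$. Then $y_i\ge tH\delta_i\ge\delta_i$.
2. If $q_i\delta_i\ge Hq_0$, use the first cheapest key other than $\kappa_i^*$ and set $y_i=0$.
3. Otherwise choose the part optimally.

The solver returns the cheaper of this point and the escape point, preferring the latter in a tie. Rule 1 loses at most $tq_0\le t\Lambda(q)$. Under Rule 2, every regular point that uses $\kappa_i^*$ costs at least as much as the escape point, so nothing is lost. Thus the solver has ratio at most $c$.

*The adversary.* The requests are

$$p^i=e_0+\sum_{l=1}^{i}(e_l+\mathbf 1_{N_l}),\qquad\text{so that }\Lambda(p^i)\le1+\delta_1+\dots+\delta_i.$$

Before request $i$, choose $\kappa_i^*$ different from $\kappa_i(q)$ for all earlier calls $q$. This is possible since $2^b>nT_0$. Consequently all calls for request $i$ have level at most $i$, and their answers do not depend on later choices.

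The value $\delta_i$ is fixed during request $i$. Initially there are $2^n$ candidates. A call of level below $i$ does not involve $\delta_i$. For a call of level $i$, Rule 3 applies to at most one candidate, because consecutive candidates differ by a factor $H^2$. So if $2^j$ candidates remain, with $j\ge1$, then Rule 1 or Rule 2 applies to at least $2^{j-1}$ of them. We keep $2^{j-1}$ such candidates, and they all give the same answer. After at most $n$ calls we choose a remaining candidate as $\delta_i$.

We stop at the first $i$ with $\delta_1+\dots+\delta_i\ge1$. This happens after at most $T_0$ requests, and all requests made have $\Lambda(p^i)\le3$. The unused keys are chosen as above, and the unused $\delta_l$ arbitrarily.

*The ratio.* Apart from the escape point, every block solution $y$ known at the end of request $i$ has either $y_i\ge tH\delta_i$ or load $H$ somewhere in $N_i$. In both cases

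$$(e_i+\mathbf 1_{N_i})\cdot y\ge tH\delta_i.$$

If some answer $x^i$ gives weight at least $1/2$ to the escape point, then $v_i\ge H/2$ and $R\ge H/6$. Otherwise (1) gives $v_i\ge v_{i-1}+tH\delta_i/2$ for every $i$, where $v_0=0$. The last value is then at least $tH/2$, so $R\ge tH/6$. ∎

For fixed $c>1$, a ratio $(\ln\mu)^{O(1)}$ thus requires $2^n=\Omega(\ln\mu/\ln\ln\mu)$, and hence $n\ge(1-o(1))\log_2\log_2\mu$.

## 5. Conclusion and open problem

A weak block solver can simulate an exact one online. A doubly logarithmic number of calls per request suffices for a loss of two logarithmic factors, and $O(\mu\ln(T/\varepsilon))$ calls suffice for a loss of $1+\varepsilon$. For fixed $c>1$ and polynomially many requests, both results are nearly optimal in the sense of Theorems 10 and 11.

Two gaps remain. First, our lower bound suggests that ratio $O(c/\delta)$ may be possible with $T^\delta$ calls per request, but we have no such algorithm. Second, the bound of Theorem 6 is proportional to $c$, while that of Theorem 10 is proportional to $c-1$. It is open whether polylogarithmically many calls can give ratio $1+(c-1)(\ln T)^{O(1)}$ when $c$ is close to 1.
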